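# Optimal and Scalable Estimation with Robust Likelihoods: A Sharp Threshold at the Cauchy Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust models such as binary regression with a t-link have non-concave log-likelihoods, so the usual computational guarantees do not cover them. This paper determines how far concavity can be relaxed. Suppose that the likelihood of each observation, raised to the power $-\alpha$, is convex in a $p$-dimensional parameter. For $\alpha<1$, a sequential sampler attains squared Hellinger risk $p/n$, up to a logarithm, in polynomial time and for every design. For $\alpha=1$ it remains consistent at a polynomial rate. For every $\alpha>1$, an algorithm that sees the data through their likelihoods needs exponentially many evaluations in the worst case, even with a correct model and an unlimited sample. The t-link with $\nu$ degrees of freedom has $\alpha=1/\nu$, which places the Cauchy link on the boundary. A second sampler uses the structure of binary regression to attain the fast rate for all $\nu>0$. It tolerates outliers and leads to consistent variable selection.

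KEYWORDS AND PHRASES: Binary regression, Computational threshold, Hellinger risk, Link functions, Log-concave sampling, Robustness.

## 1. INTRODUCTION

Replacing normal errors by Student t errors is a standard way to make a regression model robust. For binary responses this gives the t-link, or robit, model [1, 18, 29]. Recently, [25] combined the t-link with the skinny Gibbs sampler of [24, 26] for high-dimensional variable selection. In their simulations the heaviest tails resisted outliers best. Their consistency argument, however, appeals to concavity of the log-likelihood. Concavity fails for every finite $\nu$, because an observation misfitted by a large amount $u$ has log-likelihood about $-\nu\log u$. Heavy-tailed likelihoods can have several local maxima even in one dimension [28]. It is therefore unclear whether robust likelihoods are scalable in the strict sense of allowing optimal estimation in polynomial time.

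For log-concave likelihoods the answer is known. Posterior prediction attains the parametric rate up to a logarithm [30], and the posterior under a log-concave prior can be sampled in polynomial time [20, 21]. This yields guarantees for logistic regression with arbitrary covariates [12, 10]. Polynomial mixing bounds are also available for probit and logit data augmentation [2, 16].

Much less is known without concavity. The robit Gibbs sampler is geometrically ergodic under suitable conditions [23], but this gives no polynomial bound on its running time. Analyses of non-convex M-estimators [19, 22] assume well-conditioned, sub-Gaussian designs, and they are either local or have constants that depend on the size of the coefficients. Methods based on the convex matching loss [3, 15] allow general bounded designs, with error bounds of order $\|\beta_0\|_2/\sqrt n$. Sampling algorithms extend slightly beyond log-concave densities [9], but not to multimodal posteriors. We know of no earlier polynomial-time estimator that attains the parametric rate under a t-link for every design.

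We study this question for all models in which $\beta\mapsto f_\beta(y\mid x)^{-\alpha}$ is convex. These classes form the hierarchy of Borell [5]. They grow with $\alpha$, and each contains the log-concave likelihoods. The contribution has two parts. (1) *Likelihood-based estimation is possible in polynomial time throughout the class if and only if $\alpha\le1$.* The boundary is thus convexity of the reciprocal likelihood. For $\alpha<1$ the rate is optimal up to a logarithm. (2) For the binary t-link, the same rate is attainable for every $\nu>0$, with an explicit additional term for outliers. We derive from this a guarantee for variable selection.

Several ingredients have precedents. Convexity of a negative power of the likelihood was used in [11] to optimize t-logistic regression locally. Updates built from pairwise likelihood ratios appear in the $\rho$-posterior [4]. Log-concave density updates, analyzed through their mass near the truth, are used for contextual search in [27]. Our second sampler combines the matching loss [3] with a version of the inverse-margin weights of [8]. The lower bound adapts the device of hiding a spike on a ball, known from the oracle complexity of convex bodies [6].

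Section 2 describes the algorithms, and Section 3 states their properties and the lower bound. Section 4 applies the general result to regression with t errors, and Section 5 discusses its scope. The theorems are proved in Appendix A.

## 2. METHODOLOGY

We observe $(x_i,Y_i)$ for $i=1,\dots,n$, where $n\ge2$. The model is a family of conditional densities $f_\beta(y\mid x)$, $\beta\in\Theta\subset\mathbb R^p$. Write $f_i(\beta)=f_\beta(Y_i\mid x_i)$ for the likelihood of observation $i$. The leading example is the t-link model

$$f_\beta(y\mid x)=\Psi(y\,x'\beta),\qquad y\in\{-1,1\},\tag{2.1}$$

where $\Psi$ and $\psi$ are the distribution function and density of the t distribution with $\nu$ degrees of freedom. Both samplers start from the uniform distribution $\Pi_1$ on $\Theta$.

### 2.1 Convexified Posterior Sampler (CPS)

For $i=1,\dots,n$:

(i) Draw $\beta_i$ from $\Pi_i$.

(ii) Put $\rho_i(\beta)=\{f_i(\beta_i)/f_i(\beta)\}^\alpha$ and set

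$$\Pi_{i+1}(d\beta)=Z_i^{-1}\exp\Big\{\frac{1-\rho_i(\beta)}2\Big\}\,\Pi_i(d\beta),\tag{2.2}$$

where $Z_i$ is the normalizing constant.

The draws $\beta_1,\dots,\beta_n$ are the estimates. A tempered Bayes update would have $-\log\rho_i$ where (2.2) has its tangent $1-\rho_i$. If $f_i^{-\alpha}$ is convex, then so is $\rho_i$. Hence every $\Pi_i$ is log-concave, however many modes the ordinary posterior has.

### 2.2 Weighted Posterior Sampler for the t-link (WPS)

For model (2.1), the matching loss

$$L(u,y)=-\int_0^{yu}\Psi(-s)\,ds$$

is convex and 1-Lipschitz in $u$. Fix a small constant $\gamma=\gamma(\nu)>0$. For $i=1,\dots,n$:

(i) Draw $n^2$ independent points from $\Pi_i$, and let $\hat\beta_i$ be their mean.

(ii) Let $q_i$ be the average of $(x_i'\beta)^2$ over these points, and put $a_i=2(1+q_i)^{1/2}$.

(iii) Set $\Pi_{i+1}(d\beta)\propto\exp\{-\gamma L(x_i'\beta,Y_i)/a_i\}\,\Pi_i(d\beta)$.

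Again every $\Pi_i$ is log-concave.

### 2.3 Variable Selection by Deletion

Consider (2.1) with $\Theta=\{\|\beta\|_1\le R\}$, and let

$$h^2(u,w)=1-\sum_{y=\pm1}\{\Psi(yu)\Psi(yw)\}^{1/2}.$$

In the spirit of [17], we compare fits with and without each covariate. On a batch of $N$ observations, a run with all covariates gives estimates $\hat\beta_i^{(0)}$. A run with the $j$th coefficient fixed at zero gives $\hat\beta_i^{(j)}$. For a chosen resolution $\Delta\in(0,1]$, the batch votes for covariate $j$ if

$$T_j=\frac1N\sum_{i=1}^N h^2\big(x_i'\hat\beta_i^{(j)},\,x_i'\hat\beta_i^{(0)}\big)>\frac\Delta8 .$$

Let $\varepsilon\in(0,1)$ be the permitted error probability, and put $\ell=\log(2p/\varepsilon)$. There are two versions of the rule.

(a) Run WPS on $\lceil8\ell\rceil$ disjoint batches of equal size, and select by majority vote.

(b) For $p\gg n$, use a single batch and replace WPS by exponential weights on the vertices of $\Theta$. Here $\hat\beta_i$ is the average of the vertices $b$ with weights proportional to $\exp(-\eta\sum_{l<i}g_l'b)$, where

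$$g_l=\frac{\partial_uL(x_l'\hat\beta_l,Y_l)}{1+|x_l'\hat\beta_l|}\,x_l,\qquad \eta=\frac1R\sqrt{\frac{2\log(2p)}n}.$$

## 3. THEORETICAL PROPERTIES

Let $\beta_0$ be the true parameter, and let $t=\{j:\beta_{0,j}\ne0\}$ be the true model. We measure error by the squared Hellinger distance

$$h_i^2(\beta)=1-\int\{f_\beta(y\mid x_i)f_{\beta_0}(y\mid x_i)\}^{1/2}\,dy,$$

where $dy$ denotes the dominating measure. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The oscillation of a function is its supremum minus its infimum. Running time counts arithmetic operations, membership tests, and evaluations of $f_i$, $\Psi$ and $L$. The random numbers of an algorithm are independent of the data.

**Condition (C1)** (Parameter set) $\Theta$ is compact and convex, contains $\beta_0$, and has a membership test. It lies between two Euclidean balls centered at the origin, with known radii $0<r_1\le r_2$.

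The radii affect only the running time.

**Condition (C2)** (Shape of the likelihood) For every $(x,y)$, the function $\beta\mapsto f_\beta(y\mid x)^{-\alpha}\in(0,\infty]$ is convex on $\Theta$.

If (C2) holds for some $\alpha>0$, it holds for every larger value, so we may assume $\alpha\ge1/2$. The condition concerns single observations. It is not inherited by the product likelihood.

**Condition (C3)** (Data) Given $x_i$ and the earlier observations, $Y_i$ has density $f_{\beta_0}(\cdot\mid x_i)$. For some $B\ge2$, almost surely $0<f_i(\beta)\le Bf_i(\beta')$ for all $\beta,\beta'\in\Theta$.

The covariates may be fixed or random, collinear, and dependent on earlier responses. Only $\log B$ enters the results.

**Condition (C4)** (Binary regression with outliers) $\|x_i\|_\infty\le1$, and $\beta_0\in\Theta=\{\|\beta\|_1\le R\}$ with $R\ge1$. Each observation has an unobserved indicator $O_i\in\{0,1\}$. Given the past, $x_i$ and $O_i=0$, the response follows (2.1) with parameter $\beta_0$. If $O_i=1$, the response is arbitrary. Put

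$$\Omega=\frac1n\sum_{i=1}^nE\big[O_i\{1+(Y_ix_i'\beta_0)_-\}\big].$$

Condition (C4) is used only in Section 3.2, where it replaces (C1)–(C3). It allows both kinds of outlier simulated in [25], flipped responses and bad leverage points. Larger covariates can be rescaled at the price of a larger $R$.

The analysis of CPS rests on the fact that one random draw is enough to normalize the update on average. For $a,b>0$ let $\omega(a,b)=1-\min(a/b,b/a)$. This equals $1-e^{-|\log a-\log b|}$ and is therefore a metric.

**Lemma 1** (Normalization by one draw). *If $V$ and $V'$ are independent, identically distributed positive random variables, then*

$$E\exp\Big\{\frac{1-V'/V}2\Big\}\le1-\frac1{16}E\,\omega^2(V,V').$$

*Proof of Lemma 1.* Let $r\ge1$ and $z=(1-1/r)/2$. The inequality $e^s\ge1+s$ gives $e^{(1-r)/2}\le2/(1+r)$. Comparing power series gives

$$e^z\le\frac1{1-z}-\frac{z^2}2=\frac{2r}{1+r}-\frac{(1-1/r)^2}8 .$$

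Hence $e^{(1-r)/2}+e^{(1-1/r)/2}\le2-(1-1/r)^2/8$. Take $r=\max(V'/V,V/V')$ and use the exchangeability of $V$ and $V'$. □

### 3.1 The Computational Threshold

**Theorem 1** (Tractability for $\alpha\le1$). *Assume (C1)–(C3), and put $K=1+p\log(nB)$. The draws of CPS satisfy*

$$\frac1n\sum_{i=1}^nE\,h_i^2(\beta_i)\le\begin{cases}\dfrac{K}{(1-\alpha)\,n},&1/2\le\alpha<1,\\[3mm]\dfrac{11K}{n^{1/3}},&\alpha=1.\end{cases}$$

*With approximate draws, CPS runs in time polynomial in $n$, $p$, $\log B$ and $\log(r_2/r_1)$, and these bounds increase by at most $1/n$.*

For independent and identically distributed observations, $\beta_I$ with $I$ uniform on $\{1,\dots,n\}$ obeys the same bounds at a new covariate. The order $p/n$ cannot be improved even in regular parametric models. Thus for $\alpha<1$ the rate of exact Bayesian prediction is available in polynomial time, with no smoothness or identifiability assumption.

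Call an algorithm *likelihood-based* if it repeatedly chooses $i$ and $\beta\in\Theta$, receives $f_i(\beta)$, and finally returns some $\hat\beta\in\Theta$. It knows $\Theta$, $\alpha$, $B$ and $n$. It may be randomized and adaptive, and it may do unlimited computation between evaluations. CPS is likelihood-based, as are general-purpose optimizers, Metropolis–Hastings samplers and tempering schemes.

**Theorem 2** (Intractability for $\alpha>1$). *For every $\alpha>1$ there are constants $c>0$ and $B$ with the following property. For each $p$ there is a finite collection of models on $\Theta=[-1,1]^p$, without covariates and satisfying (C1)–(C3), such that:*

*(i) For every $n$ and every likelihood-based algorithm making at most $Q$ evaluations, some model in the collection has*

$$P\{h_1^2(\hat\beta)<c\}\le(Q+1)e^{-cp}.$$

*(ii) Suppose that injective one-way functions exist. Then no algorithm with running time polynomial in $p$ achieves $P\{h_1^2(\hat\beta)<c\}\ge1/2$ on all these models, even if each $f_i$ is supplied as a polynomial-time program that it may inspect.*

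Part (i) also holds when derivatives of $f_i$ are supplied. The obstacle is purely computational: Remark 1 in Appendix A.3 shows that risk $O(p\log(nB)/n)$ remains attainable with unlimited evaluations.

### 3.2 Model Selection Consistency

The t-link satisfies (C2) with $\alpha=1/\nu$, as shown in Section 4. Theorem 1 therefore gives the fast rate for $\nu>1$ and the slower rate for the Cauchy link. By using the form of the model, WPS removes this restriction.

**Theorem 3** (Every t-link). *Let $\nu>0$ and assume (C4). WPS can be run in time polynomial in $n$, $p$ and $\log R$ so that*

$$\frac1n\sum_{i=1}^nE\,h^2(x_i'\hat\beta_i,\,x_i'\beta_0)\le C\Big\{\frac{p\log(2nR)}n+\Omega\Big\},$$

*where $C$ depends only on $\nu$.*

For independent and identically distributed observations, define

$$H^2(\beta,\beta')=E\,h^2(x_1'\beta,x_1'\beta'),\qquad\Delta_j=\inf\{H^2(b,\beta_0):b\in\Theta,\ b_j=0\}.$$

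Thus $\Delta_j$ is the loss of fit caused by omitting covariate $j$.

**Theorem 4** (Selection consistency). *Let $\nu>0$ and $p\ge2$. Assume (C4), with the triples $(x_i,Y_i,O_i)$ independent and identically distributed, and suppose $\Delta_j\ge\Delta$ for all $j\in t$. There is $C=C(\nu)$ such that versions (a) and (b) of Section 2.3 select exactly $t$ with probability at least $1-\varepsilon$, provided that, respectively,*

$$\text{(a)}\quad\Delta\ge C\Big\{\Omega+\frac{p\,\ell\log(2nR)}n\Big\},\qquad\text{(b)}\quad\Delta\ge C\Big\{\Omega+R\sqrt{\frac\ell n}\Big\}.$$

*Version (a) runs in time polynomial in $n$, $p$ and $\log R$. Version (b) uses $O(np^2)$ operations.*

The bound on $\Delta_j$ takes the place of the eigenvalue and beta-min conditions. Indeed, $h^2(u,w)\ge\{\Psi(u)-\Psi(w)\}^2/2$ implies

$$\Delta_j\ge\tfrac12\psi(R)^2\,\lambda_{\min}(Ex_1x_1')\,\beta_{0,j}^2 .$$

Suppose that $R$ and the nonzero coefficients are fixed and that this eigenvalue is bounded away from zero. Then version (b) is consistent whenever $\log p=o(n)$ and the proportion of outliers tends to zero.

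## 4. APPLICATION: REGRESSION WITH t ERRORS

Let $Y^*=X\beta+e$, where $X$ is a $k\times p$ covariate matrix and $e$ has the $k$-variate t density $g(z)\propto(1+\|z\|_2^2/\nu)^{-(\nu+k)/2}$. Suppose that $\|X\beta\|_2\le R$ on $\Theta$.

**Corollary 1.** *In this model, Theorem 1 applies with $B=\max\{2,(1+2R/\sqrt\nu)^{\nu+k}\}$ in the following cases.*

*(i) $Y^*$ is observed, $\nu>0$, and $\alpha=\max\{1/2,1/(\nu+k)\}$.*

*(ii) $\mathbb R^k$ is partitioned into known convex cells, only the cell containing $Y^*$ is observed, $\nu\ge1$, and $\alpha=\max\{1/2,1/\nu\}$.*

*Proof.* The function $g^{-1/(\nu+k)}$ is a multiple of $(1+\|z\|_2^2/\nu)^{1/2}$ and is convex. This gives (C2) in case (i). For a density with this property, Borell's theorem [5] states that its measure $\mu$ satisfies

$$\mu\{(1-\tau)A_0+\tau A_1\}^{-1/\nu}\le(1-\tau)\mu(A_0)^{-1/\nu}+\tau\mu(A_1)^{-1/\nu}$$

for convex sets $A_0,A_1$ and $0<\tau<1$. Taking two translates of a cell gives (C2) in case (ii). Finally, the triangle inequality gives $g(z)\le(1+\|w\|_2/\sqrt\nu)^{\nu+k}g(z+w)$. This bound is preserved by integration over a cell, which proves (C3). □

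Case (i) gives the fast rate for t regression with arbitrary leverage, including Cauchy errors. Case (ii) covers binary, multinomial and interval-censored models, and ordinal models with known cut points.

For the binary link, no exponent below $1/\nu$ works on the whole line. The function $\Psi(-u)^{-\alpha}$ grows like $u^{\alpha\nu}$, whereas an increasing convex function grows at least linearly. The Cauchy link is therefore the last t-link inside the tractable class.

## 5. DISCUSSION

For a correctly specified model, convexity of the reciprocal likelihood is enough for polynomial-time estimation, and no weaker condition in Borell's hierarchy is enough. The two sides have a common source. For $\alpha\le1$, the convex function $\rho_i$ has mean at most one at the truth, because densities integrate to one. For $\alpha>1$ normalization no longer implies this, and the likelihood can hide the truth.

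The lower bound is a worst-case statement about algorithms that work from the likelihoods. Theorem 3 shows that a known model beyond the threshold can still be tractable through its special structure. Our samplers do not approximate the ordinary posterior, and we make no claim about credible sets or about the mixing of skinny Gibbs. An outlier enters Theorem 3 linearly in its misfit, whereas it enters the t-link log-likelihood only logarithmically. Under stronger design conditions, penalized estimators have faster sparse rates than Theorem 4(b) [19, 22].

Several questions remain. We do not know the best polynomial-time rate over the whole class $\alpha=1$. We also do not know whether some fixed, known model with $\alpha>1$ is easy to simulate yet hard to estimate. Finally, general log-concave samplers have running times of high degree, so practical use calls for faster implementations of (2.2).

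## APPENDIX A. PROOFS

### A.1 Background

We use two published results on log-concave distributions.

**Lemma 2** (Log-concave sampling [13, 20, 21]). *Assume (C1), and let $\Lambda$ be convex on $\Theta$ with oscillation at most $M\ge2$. One can draw a point whose law is within total variation distance $\zeta$ of the density proportional to $e^{-\Lambda}$ on $\Theta$. The number of operations and evaluations of $\Lambda$ is polynomial in $p$, $\log M$, $\log(r_2/r_1)$ and $1/\zeta$.*

Here the ellipsoid method [13] supplies an approximate minimizer of $\Lambda$, from which the rounding and sampling algorithms of [20, 21] start.

**Lemma 3** (Section 5 of [21]). *A linear function $U$ of a log-concave random vector is log-concave. If it has mean $m$ and variance $\sigma^2$, then $P(|U-m|>s\sigma)\le e^{1-s}$ for all $s>0$.*

It follows that, for absolute constants $C$ and $c_1\in(0,1]$ and for $|\lambda|\sigma\le1/2$,

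$$E(U-m)^4\le C\sigma^4,\qquad\log Ee^{\lambda(U-m)}\le C\lambda^2\sigma^2,\qquad P(U\le m-c_1\sigma)\ge c_1 .\tag{A.1}$$

The first two bounds come from integrating the tail. For the third, Hölder's inequality and the first bound show that $E(U-m)_-=E|U-m|/2$ is at least a constant times $\sigma$. The Paley–Zygmund inequality then applies.

**Lemma 4.** *Let $\Lambda$ be convex on $\Theta$ with oscillation at most $M\ge1$, and put $\pi=e^{-\Lambda}/\int e^{-\Lambda}d\Pi_1$. Then $\log\pi(b)\le1+p\log M$ for every $b\in\Theta$.*

*Proof.* The set $(1-1/M)b+\Theta/M$ has $\Pi_1$-measure $M^{-p}$. By convexity, $\Lambda\le\Lambda(b)+1$ on this set. □

For either sampler, $\pi_i$ denotes the density of $\Pi_i$ with respect to $\Pi_1$.

### A.2 Proof of Theorem 1

Let $\mathcal F_i$ be generated by $x_i$ and by all observations and draws before step $i$. Given $\mathcal F_i$, the draw $\beta_i$ and the response $Y_i$ are independent.

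Each $\rho_l$ is convex with values in $(0,B]$. Lemma 4 therefore gives

$$\sup_\Theta\log\pi_i\le K,\qquad i\le n+1.\tag{A.2}$$

By (2.2),

$$\log\pi_{i+1}(\beta_0)-\log\pi_i(\beta_0)=\tfrac12\{1-\rho_i(\beta_0)\}-\log Z_i .$$

For densities $f,f_0$ and $1/2\le\alpha\le1$, the weighted arithmetic–geometric mean inequality gives

$$f^\alpha f_0^{1-\alpha}\le2(1-\alpha)\sqrt{ff_0}+(2\alpha-1)f .$$

Integrating over $\{f_0>0\}$ yields

$$E[\rho_i(\beta_0)\mid\mathcal F_i,\beta_i]\le1-2(1-\alpha)h_i^2(\beta_i).$$

Next let $\beta,\beta'$ be independent draws from $\Pi_i$, conditionally independent of $Y_i$, and put

$$s_i=E\big[\omega^2\{f_i(\beta)^\alpha,f_i(\beta')^\alpha\}\mid\mathcal F_i\big].$$

Lemma 1, applied given $\mathcal F_i$ and $Y_i$, shows that $E[Z_i\mid\mathcal F_i]\le1-s_i/16$. Since $-\log Z_i\ge1-Z_i$, we obtain

$$E\log\pi_{i+1}(\beta_0)-E\log\pi_i(\beta_0)\ge(1-\alpha)E\,h_i^2(\beta_i)+\tfrac1{16}Es_i .\tag{A.3}$$

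Summing over $i$ and using $\pi_1=1$ and (A.2) proves the bound for $\alpha<1$.

Now let $\alpha=1$, and put $A_i=K-\log\pi_i(\beta_0)\ge0$. From (A.2) and (A.3),

$$\sum_{i=1}^nEs_i\le16K,\qquad EA_i\le K.\tag{A.4}$$

Work conditionally on $\mathcal F_i$. Set $\tau=1/(A_i+2p)\le1/2$, and write $b^\tau=(1-\tau)b+\tau\beta_0$ for $b\in\Theta$. Log-concavity and (A.2) give

$$\pi_i(b^\tau)\ge\pi_i(b)^{1-\tau}\pi_i(\beta_0)^\tau\ge e^{-\tau A_i}\pi_i(b).$$

The density of $\beta^\tau$ at $b^\tau$ is $(1-\tau)^{-p}\pi_i(b)$. This is at most $e^{\tau(2p+A_i)}\pi_i(b^\tau)=e\,\pi_i(b^\tau)$. So the law of $\beta^\tau$ is dominated by $e\,\Pi_i$, and the triangle inequality through $\beta'$ gives

$$E\big[\omega^2\{f_i(\beta),f_i(\beta^\tau)\}\mid\mathcal F_i\big]\le2(1+e)s_i\le8s_i .$$

On the other hand, convexity of $1/f_i$ gives $f_i(\beta)/f_i(\beta^\tau)\le1-\tau+\tau f_i(\beta)/f_i(\beta_0)$. Hence

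$$\omega\{f_i(\beta),f_i(\beta^\tau)\}\ge\tau\{1-f_i(\beta)/f_i(\beta_0)\}_+ .$$

The mean of this positive part over $Y_i$ is the total variation distance between $f_\beta(\cdot\mid x_i)$ and $f_{\beta_0}(\cdot\mid x_i)$, which is at least $h_i^2(\beta)$. Therefore $\bar h_i=E[h_i^2(\beta_i)\mid\mathcal F_i]$ satisfies $\bar h_i\le(A_i+2p)\sqrt{8s_i}$. Since $\bar h_i\le1$,

$$\bar h_i\le\bar h_i^{2/3}\le2s_i^{1/3}(A_i+2p)^{2/3}.$$

By Hölder's inequality, (A.4) and $p\le K$,

$$\frac1n\sum_{i=1}^nE\bar h_i\le2(16K/n)^{1/3}(3K)^{2/3}\le11Kn^{-1/3}.$$

Finally, generate each draw by Lemma 2 with $\zeta=n^{-2}$. The constants $Z_i$ are never needed. The approximate and exact runs can be coupled to agree with probability at least $1-1/n$, and the average loss is at most one. □

### A.3 Proof of Theorem 2

In this proof $\langle a,b\rangle=p^{-1}\sum_ja_jb_j$, and $\|\cdot\|$ is the associated norm. Subscripts on $\beta$ denote coordinates. We construct one model for each $v\in\{-1,1\}^p$, with true parameter $v$.

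*Step 1: a convex bound on total mass.* For $\beta\in\Theta$ define

$$S_v(\beta)=\frac1{2p}\sum_{j=1}^p\sum_{s=\pm1}\Big(\frac{2+sv_j}{2+s\beta_j}\Big)^{1/\alpha}.$$

Each summand is convex in $\beta_j\in[-1,1]$, with derivative at most 3 in absolute value. Extend each summand linearly outside $[-1,1]$. Then $S_v$ is convex and 3-Lipschitz on $\mathbb R^p$, and $S_v(v)=1$. Since $\alpha>1$, strict concavity of $z^{1/\alpha}$ gives

$$S_v(0)=\tfrac12\{(3/2)^{1/\alpha}+(1/2)^{1/\alpha}\}=1-2\kappa$$

for some $\kappa=\kappa(\alpha)\in(0,1/2)$.

Put $r=\kappa/3$. Let $\mathcal C=\{\beta\in\mathbb R^p:\|\beta\|\le r\}$, and let $\mathcal C_v$ be the convex hull of $\mathcal C$ and $v$. Then $S_v\le1-\kappa$ on $\mathcal C$, and by convexity $S_v\le1$ on $\mathcal C_v$. Let $\delta$ and $\delta_v$ be the distances to $\mathcal C$ and $\mathcal C_v$. Both are convex and at most one on $\Theta$, and

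$$S_v\le1+3\delta_v,\qquad S_v\le1-\kappa+3\delta\le(1-\kappa)(1+6\delta).\tag{A.5}$$

*Step 2: the model.* Put $A=3\cdot7^\alpha$. The *main outcomes* are the triples $(j,s,z)$ with $1\le j\le p$, $s=\pm1$ and $0\le z\le(2+sv_j)^{1/\alpha}$. With respect to counting measure in $(j,s)$ and Lebesgue measure in $z$, give them the density

$$f_\beta(j,s,z)=\frac1{2p}\{2+s\beta_j+A\delta_v(\beta)\}^{-1/\alpha}.\tag{A.6}$$

The power $-\alpha$ of (A.6) is convex in $\beta$. For $0\le d\le1$, convexity gives $(1+6d)^\alpha\le1+7^\alpha d$. Since $2+s\beta_j\le3$, it follows that

$$2+s\beta_j+A\delta_v\ge(2+s\beta_j)(1+6\delta_v)^\alpha .$$

By (A.5), the total mass $m_v(\beta)$ of the main outcomes therefore satisfies

$$m_v(\beta)\le\frac{S_v(\beta)}{1+6\delta_v(\beta)}\le1,\qquad m_v(v)=1.\tag{A.7}$$

We assign the remaining mass $g=1-m_v$ to countably many further outcomes. For $l\ge0$, partition $\Theta$ by the half-open dyadic cubes of side $2^{-l}$. Let $g_l(\beta)$ be the infimum of $g$ over the cell containing $\beta$, and let $g_{-1}=0$. Since $g$ is continuous, $g_l$ increases to $g$.

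For each $l$ and each cell $F$ of level $l$, add an atom with probability $\{g_l(\beta)-g_{l-1}(\beta)\}1_F(\beta)$. This is a nonnegative constant times the indicator of a convex set, so its power $-\alpha$ is convex. The result is a family of probability densities satisfying (C2).

Under the true parameter $v$, only main outcomes occur. Hence (C3) holds with $B=3+A$. Moreover, the pair $(j,s)$ is uniform on its $2p$ values, whatever $v$ is.

*Step 3: the truth is hidden.* Let $U_v=\{\beta\in\Theta:\langle\beta,v\rangle\ge r^2\}$. We claim that $\delta_v=\delta$ on $\Theta\setminus U_v$. If $\|\beta\|\le r$, both distances vanish. Otherwise $u=\beta/\|\beta\|$ satisfies $\langle u,v\rangle<r$, so $\mathcal C_v$ lies in the half-space $\{\langle u,\cdot\rangle\le r\}$. This gives $\delta_v(\beta)\ge\|\beta\|-r=\delta(\beta)$. The reverse inequality holds because $\mathcal C\subset\mathcal C_v$.

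For $\beta\notin U_v$, (A.5) and (A.7) now give $m_v(\beta)\le1-\kappa$. By the Cauchy–Schwarz inequality,

$$h_1^2(\beta)\ge1-\sqrt{m_v(\beta)}\ge\kappa/2.\tag{A.8}$$

*Step 4: proof of (i).* Draw $v$ uniformly. Run the algorithm on the likelihoods (A.6) with $\delta$ in place of $\delta_v$. These depend only on the pairs $(j_i,s_i)$, so the queries and the output are independent of $v$. By Hoeffding's inequality, each of these $Q+1$ points lies in $U_v$ with probability at most $e^{-pr^4/2}$.

If none of them does, the run on the true likelihoods is identical, and its output satisfies (A.8). Averaging over $v$ proves (i) with $c=\min(\kappa/2,r^4/2)$. Since $U_v$ is closed, the argument also covers derivative queries.

*Step 5: proof of (ii).* Let $\phi$ be an injective one-way function. By [14], for fixed $r$ there is a binary code $w\mapsto v(w)\in\{-1,1\}^p$, with $p$ polynomial in the length of $w$, that has the following properties. It can be encoded in polynomial time. Given any sign vector, one can list in polynomial time all $w$ whose codewords agree with it in a fraction at least $(1+r^2)/2$ of the positions.

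Let $v=v(w)$, and suppose that only $\phi(w)$ is known. Then $w$ can be recovered from any $\beta\in U_v$. Indeed, $\beta_j$ is the average of $\operatorname{sign}(\beta_j-\tau)$ over $\tau\in[-1,1]$. So one of the at most $p+1$ sign vectors obtained in this way has inner product at least $r^2$ with $v$. Decode all of them, and test the listed words against $\phi(w)$.

This gives a polynomial-time program for $\delta_v$ that contains only $\phi(w)$. On input $\beta$, it attempts the recovery. If the recovery succeeds, it computes $\delta_v(\beta)$ in the plane spanned by $\beta$ and $v$. Otherwise $\beta\notin U_v$, and it returns $\delta(\beta)$.

From $\phi(w)$ and uniform pairs $(j_i,s_i)$ we can thus produce programs for the likelihoods of a correctly distributed sample. By (A.8), an estimate with $h_1^2(\hat\beta)<c$ lies in $U_v$ and reveals $w$. An algorithm as in (ii) would therefore invert $\phi$ with probability at least $1/2$. □

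**Remark 1.** Assume (C1)–(C3) with $\alpha>1$, and run CPS with exponent $1/2$, ignoring the cost of sampling. Let $\tau=1/(nB^{\alpha+1})$. On $(1-\tau)\beta_0+\tau\Theta$, condition (C2) gives $\rho_i(\beta)\le(1+\tau B^\alpha)\rho_i(\beta_0)\le\rho_i(\beta_0)+1/n$. As in Lemma 4, $\log\pi_{n+1}(\beta_0)\le1+p\log(1/\tau)$. Inequality (A.3) does not use convexity, so the risk is at most $2\{1+p\log(nB^{\alpha+1})\}/n$.

### A.4 Proof of Theorem 3

From now on $c$ and $C$ are positive constants depending only on $\nu$, and $\asymp$ denotes equality up to such constants. Put $V(u)=\Psi(-|u|)$ and

$$D(u,w)=\int_w^u\{\Psi(s)-\Psi(w)\}\,ds=\int_{\min(u,w)}^{\max(u,w)}|u-s|\,\psi(s)\,ds .$$

Since $\partial_uL(u,y)=\Psi(u)-1\{y=1\}$, we have

$$L(u,y)-L(w,y)=[\Psi(w)-1\{y=1\}](u-w)+D(u,w).\tag{A.9}$$

**Lemma 5.** *Let $\varrho=1+|m|$. For all $w$,*

$$h^2(m,w)\le C\,D(m,w)/\varrho,\qquad h^2(m,w)\le C(w-m)^2/\varrho^2 .$$

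*If $|w-m|\le2\varrho$, then $D(w,m)\ge cV(m)(w-m)^2/\varrho$.*

*Proof.* We have $\psi(s)\asymp(1+|s|)^{-\nu-1}$ and $V(m)\asymp\varrho^{-\nu}$. Thus $\psi(s)\ge cV(m)/\varrho$ for $|s-m|\le2\varrho$, which gives the last claim. For $|s-m|\le\varrho/2$ we have $\psi(s)\asymp V(m)/\varrho$. With $d=|\Psi(m)-\Psi(w)|$, we use the elementary bound $h^2(m,w)\le\min\{d,\,d^2/V(m)\}$.

If $|w-m|\le\varrho/2$, then $h^2(m,w)\le CV(m)(w-m)^2/\varrho^2\asymp D(m,w)/\varrho$. This proves the first two claims in this case.

If $|w-m|>\varrho/2$, the second claim is trivial. Split the interval between $m$ and $w$ at distance $\varrho/4$ from $m$. The near part has $\psi$-mass at most $CV(m)$, and the far part has mass at least $cV(m)$. So the far part has mass at least $cd$, and $D(m,w)\ge c\varrho d\ge c\varrho h^2(m,w)$. □

*Proof of Theorem 3.* Fix a step $i$, and condition on the past, $x_i$ and $O_i$. Let $U=x_i'\beta$ with $\beta\sim\Pi_i$, and let $m$ and $\sigma^2$ be its mean and variance. Put $u_0=x_i'\beta_0$, $\hat m=x_i'\hat\beta_i$ and $\bar a=(1+m^2+\sigma^2)^{1/2}$.

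By (A.1) and Chebyshev's inequality, $a_i\in[\bar a,3\bar a]$ except with probability $C/n^2$. We analyze the ideal run, which uses exact draws and truncates $a_i$ to this interval. The actual run makes its $n^3$ draws by Lemma 2 with $\zeta=n^{-4}$. The two runs can be coupled to agree with probability at least $1-C/n$, which suffices.

Condition also on the draws of step $i$, and write $a=a_i$ and $Y=Y_i$. By symmetry we may assume $m\ge0$. Define

$$\Gamma=E_U\min\{D(U,m)/a,\,1\},\qquad S=D(m,u_0)/a+\Gamma .$$

We first show that

$$h^2(m,u_0)+V(m)\frac{\sigma^2}{a^2}\le CS,\qquad h^2(\hat m,u_0)\le CS+C\frac{(\hat m-m)^2}{\bar a^2}.\tag{A.10}$$

Put $z=c_1\sigma$ and $\varrho=1+m$. The function $D(\cdot,m)$ is decreasing to the left of $m$, and $D(m-z,m)\le z\le a$. So (A.1) gives $\Gamma\ge c_1D(m-z,m)/a$.

If $z\le2\varrho$, then $a\asymp\bar a\asymp\varrho$, and (A.10) follows from Lemma 5 and the triangle inequality for $h$. If $z>2\varrho$, then $\Psi(m)-\Psi(s)\ge1/2-\Psi(-1)$ for $s\le m-z/2$. Hence $D(m-z,m)\ge cz\ge ca$ and $S\ge c$, so (A.10) holds again.

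Let $G_i=\log\pi_{i+1}(\beta_0)-\log\pi_i(\beta_0)$, $\lambda=\gamma/a$ and $\xi=\Psi(m)-1\{Y=1\}$. By (A.9),

$$G_i=\lambda\{L(m,Y)-L(u_0,Y)\}-\log E_U\exp\{-\lambda\xi(U-m)-\lambda D(U,m)\}.$$

Take $\gamma\le1/4$, and separate the two terms in the exponent by the Cauchy–Schwarz inequality. Bound the first by (A.1). For the second, use $e^{-2\gamma s}\le1-\gamma\min(s,1)$ for $s\ge0$. This gives

$$G_i\ge\lambda\{L(m,Y)-L(u_0,Y)\}+\frac{\gamma\Gamma}2-C\gamma^2\xi^2\frac{\sigma^2}{a^2}.\tag{A.11}$$

Suppose that $O_i=0$. By (A.9), $E_Y\{L(m,Y)-L(u_0,Y)\}=D(m,u_0)$. Also

$$E_Y\xi^2\le\Psi(-m)+\Psi(-u_0)\le3V(m)+4h^2(m,u_0).$$

Thus (A.10), (A.11) and $\sigma\le a$ give $E_YG_i\ge\gamma S/2-C\gamma^2S$. Fix $\gamma$ so small that this is at least $\gamma S/4$.

Suppose instead that $O_i=1$. Then

$$L(u_0,Y)-L(m,Y)=\int_{Yu_0}^{Ym}\Psi(-s)\,ds\le|m|+(Yu_0)_- .\tag{A.12}$$

Since $a\ge\max(1,|m|,\sigma)$, (A.11) gives $G_i\ge-C\{1+(Yu_0)_-\}$.

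Combine the two cases with (A.10), $h^2\le1$ and the fact that $\hat m$ has conditional variance $\sigma^2/n^2$. We obtain

$$EG_i\ge c\,Eh^2(\hat m,u_0)-C\,E\big[O_i\{1+(Yu_0)_-\}\big]-C/n^2 .$$

The convex function $-\log\pi_{n+1}$ has oscillation at most $2nR$. By Lemma 4, $\sum_iG_i\le1+p\log(2nR)$. Summing over $i$ completes the proof. □

### A.5 Proof of Theorem 4

Consider one batch of size $N$, and put

$$A_j=\frac1N\sum_iH^2(\hat\beta_i^{(j)},\beta_0),\qquad\bar T_j=\frac1N\sum_iH^2(\hat\beta_i^{(j)},\hat\beta_i^{(0)}).$$

The triangle inequality gives $A_j/2-A_0\le\bar T_j\le2A_j+2A_0$. For $j\in t$, the definition of $\Delta_j$ gives $A_j\ge\Delta$.

The estimates at step $i$ are independent of $x_i$. So the summands of $\bar T_j$ are the conditional means of the summands of $T_j$. A variable $W\in[0,1]$ satisfies $Ee^W\le e^{2EW}$ and $Ee^{-W}\le e^{-EW/2}$. Applying this conditionally and using Markov's inequality, we have with probability at least $1-2\zeta$

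$$\bar T_j/2-N^{-1}\log(1/\zeta)\le T_j\le2\bar T_j+N^{-1}\log(1/\zeta).\tag{A.13}$$

On this event, the vote on $j$ is correct provided that $N^{-1}\log(1/\zeta)$, $A_0$ and, when $j\notin t$, $A_j$ are all at most $\Delta/100$. The parameter set of run $j$ contains $\beta_0$ when $j=0$ or $j\notin t$. We now bound $A_j$ for these runs.

*Version (a).* The hypothesis and Theorem 3 give $EA_j\le\Delta/1600$ and $N^{-1}\log16\le\Delta/100$. By Markov's inequality and (A.13) with $\zeta=1/16$, each vote is correct with probability at least $3/4$. By Hoeffding's inequality, the majority on covariate $j$ is wrong with probability at most $e^{-\ell}\le\varepsilon/p$. A union bound finishes this case.

*Version (b).* Fix such a run, and write $m_i=x_i'\hat\beta_i$ and

$$W_i=\frac{L(m_i,Y_i)-L(x_i'\beta_0,Y_i)}{1+|m_i|}.$$

Convexity of $L$ gives $W_i\le g_i'(\hat\beta_i-\beta_0)$. The losses $g_i'b$ of the vertices lie in $[-R,R]$. For at most $2p$ such loss sequences, exponential weights has regret at most $\eta^{-1}\log(2p)+\eta nR^2/2$ [7, Theorem 2.2]. Since $\beta_0$ is a convex combination of vertices,

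$$\sum_iW_i\le R\sqrt{2n\log(2p)} .$$

By (A.9), Lemma 5 and (A.12), the mean of $W_i$ given the past is at least $cH^2(\hat\beta_i,\beta_0)-C\Omega$. Since $|W_i|\le2R$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\zeta$,

$$A_j\le C\Big\{\Omega+R\sqrt{\log(2p/\zeta)/n}\Big\}.$$

Take $\zeta=\varepsilon/(4p)$. Under the hypothesis, this bound and $n^{-1}\log(1/\zeta)$ are both at most $\Delta/100$. A union bound over the runs and over (A.13) gives error probability at most $\varepsilon$. Each of the $p+1$ runs costs $O(np)$ operations. □

## REFERENCES

[1] Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association* **88** 669–679.

[2] Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

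[3] Auer, P., Herbster, M. and Warmuth, M. K. (1995). Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems* **8**.

[4] Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *The Annals of Statistics* **48** 3699–3720.

[5] Borell, C. (1975). Convex set functions in d-space. *Periodica Mathematica Hungarica* **6** 111–136.

[6] Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48** 63–105.

[7] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[8] Chandrasekaran, G., Kontonis, V., Stavropoulos, K. and Tian, K. (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.

[9] Chandrasekaran, K., Deshpande, A. and Vempala, S. (2009). Sampling s-concave functions: The limit of convexity based isoperimetry. In *APPROX–RANDOM* 420–433.

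[10] Di Gennaro, F., Chakraborty, S. and Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.

[11] Ding, N. and Vishwanathan, S. V. N. (2010). t-logistic regression. In *Advances in Neural Information Processing Systems* **23**.

[12] Foster, D. J., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: The importance of being improper. In *Conference on Learning Theory* 167–208.

[13] Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[14] Guruswami, V. and Sudan, M. (2000). List decoding algorithms for certain concatenated codes. In *ACM Symposium on Theory of Computing* 181–190.

[15] Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems* **24**.

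[16] Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

[17] Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association* **113** 1094–1111.

[18] Liu, C. (2004). Robit regression: A simple robust alternative to logistic and probit regression. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives* 227–238. Wiley.

[19] Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *The Annals of Statistics* **45** 866–896.

[20] Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *IEEE Symposium on Foundations of Computer Science* 57–68.

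[21] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30** 307–358.

[22] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics* **46** 2747–2774.

[23] Mukherjee, S., Khare, K. and Chakraborty, S. (2023). Convergence properties of data augmentation algorithms for high-dimensional robit regression. *Electronic Journal of Statistics* **17** 19–69.

[24] Narisetty, N. N., Shen, J. and He, X. (2019). Skinny Gibbs: A consistent and scalable Gibbs sampler for model selection. *Journal of the American Statistical Association* **114** 1205–1217.

[25] Odoom, E. and Wang, X. (2026). Consistent and scalable variable selection with robust link functions. *The New England Journal of Statistics in Data Science* **4** 90–104.

[26] Ouyang, J. and Cao, X. (2024). Consistent skinny Gibbs in probit regression. *Computational Statistics & Data Analysis* **198** 107993.

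[27] Paes Leme, R., Podimata, C. and Schneider, J. (2022). Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528.

[28] Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *The Annals of Statistics* **13** 775–784.

[29] Scalera, V., Iannario, M. and Monti, A. C. (2021). Robust link functions. *Statistics* **55** 963–977.

[30] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* **27** 1564–1599.
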